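# Sensitivity of principal Hessian directions under finite contamination and in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prendergast and Smith (2007) found the influence of an infinitesimal contamination on the two versions of principal Hessian directions (PHD), for normal predictors of fixed dimension. We first replace their result by an identity that is exact at every contamination level and requires no model. We then determine when their formula describes a sample of size $n$ whose dimension $p$ grows, with $p/n\to0$. There is a sharp, observable threshold. Below it, the formula is accurate on average, and it holds for all observations simultaneously once an explicit correction factor is included. The plug-in diagnostic supplies this factor automatically. Above the threshold, the formula understates the total squared influence by a factor of order at least $n/p$, even for uncontaminated normal predictors.

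## 1. Introduction

Dimension reduction is most useful when there are many predictors. Its sensitivity, however, is usually assessed through the influence function [9], in which the dimension is fixed and the contamination vanishes. In this paper we remove both restrictions for principal Hessian directions (PHD, [11]).

Let $Y$ be a univariate response and $X$ a $p$-dimensional predictor with
$$Y=f(\mathcal B^\top X,\varepsilon),\tag{1}$$
where $\mathcal B$ is $p\times K$, the link $f$ is unknown and $\varepsilon$ is independent of $X$. The target is the effective dimension reduction (e.d.r.) space $\mathcal S=\mathrm{span}(\mathcal B)$. PHD estimates it from either the responses or the least squares residuals [4; 11].

Lue [13] proposed a trimming procedure for PHD. Prendergast and Smith [15, Theorem 4.1] obtained the influence on each direction of both versions under normality. They also gave numerical evidence that a plug-in form of their result tracks the effect of deleting an observation. Prendergast [14] allowed repeated eigenvalues, and Prendergast and Smith [16] continued the comparison with a measure based on canonical correlations. To our knowledge, no accuracy guarantee for these measures is available when $p$ grows.

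Related phenomena are known for other estimators. Influence functions of M-estimators require corrections in high dimensions [5; 17; 19], and the leave-one-out conditioning that we use comes from that literature [8]. Chen and Candès [3] observed that one large response can take over a spectral estimator in phase retrieval, and large weights similarly determine extreme eigenvalues in elliptical models [7]. This is the mechanism behind our threshold. Recovery by spectral estimators with preprocessed responses is studied in [10; 12]. These papers do not treat influence on PHD, where the covariance matrix and the residuals must also be estimated.

Our first aim is an exact, distribution-free form of the theorem in [15], given in Theorem 4.1. Our second and principal aim is to find the range of dimensions in which that theorem describes a sample, and to correct it within this range. This is done in Theorem 5.1.

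## 2. The two versions of PHD

Let $F$ be a distribution of $(Y,X)$ with $E\|X\|^3+E\{|Y|(1+\|X\|^2)\}<\infty$, means $\mu_y$ and $\mu$, and nonsingular $\Sigma=\mathrm{cov}(X)$. Put $\beta=\Sigma^{-1}\mathrm{cov}(X,Y)$ and $\xi=\Sigma^{-1}(X-\mu)$. Both versions of PHD use the matrix
$$H=H(F)=E(D\,\xi\xi^\top).$$
The table defines $D$, together with two quantities that allow us to treat the versions together.

| | $D$ | $b$ | $T(v)$ |
|---|---|---|---|
| PHD$_y$ | $Y-\mu_y$ | $\beta$ | $0$ |
| PHD$_r$ | $Y-\mu_y-\beta^\top(X-\mu)$ | $0$ | $E\{(v^\top\xi)\xi\xi^\top\}$ |

Note that $T(v)v'=T(v')v$. Order the eigenvalues of $H$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with orthonormal eigenvectors $\gamma_k$. Let $P$ be the projection onto the span of $\gamma_1,\dots,\gamma_K$, and let $Q=I-P$.

If (1) holds with $X$ normal, then the two matrices coincide, their range lies in $\mathcal S$, $\beta\in\mathcal S$ and $T=0$; see [11; 15].

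## 3. Measuring the perturbation of an e.d.r. space

For a point $(y_0,x_0)$ let $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_{(y_0,x_0)}$, where $\Delta$ denotes a point mass. Let $P_\epsilon$ be the corresponding projection. The sine of the angle between the $k$th perturbed direction and the unperturbed space is $\|Q\gamma_k(F_\epsilon)\|$.

**Definition 3.1** ([2; 14; 15]). *The relative increase in sine for the $k$th direction, and for the whole space, is*
$$\mathrm{RIS}_k=\lim_{\epsilon\downarrow0}\epsilon^{-1}\|Q\gamma_k(F_\epsilon)\|,\qquad \mathrm{RIS}=\lim_{\epsilon\downarrow0}\epsilon^{-1}\|QP_\epsilon\|_F .$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm. We call direction $k$ *simple* if no other eigenvalue has modulus $|\lambda_k|$.

## 4. Exact influence on the PHD estimators

Write $x=x_0-\mu$ and $a=\Sigma^{-1}x$, let $d$ be the value of $D$ at $(y_0,x_0)$, and set
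$$c_k=d\,\gamma_k^\top a-\lambda_k\gamma_k^\top x-\gamma_k^\top b,\qquad \psi_k^\circ=c_kQa-d\,Q\Sigma^{-1}\gamma_k .$$
In this notation, Theorem 4.1 of [15] states that, for normal predictors and $H$ of rank $K$,
$$\mathrm{RIS}_k=\|\psi_k^\circ\|/|\lambda_k|.\tag{2}$$
The following result is proved in Appendix A.1.

**Theorem 4.1.** *Let $F$ be any distribution as in Section 2 and let $0\le\epsilon<1$. Put $h=x^\top a$, $\rho=\epsilon/(1+\epsilon h)$ and $L=I-\rho\,ax^\top$.*

*(i) We have*
$$(1-\epsilon)H(F_\epsilon)=L(H+M)L^\top,\tag{3}$$
*where*
$$M=\begin{cases}\epsilon\{(1-2\epsilon)d\,aa^\top-d\,\Sigma^{-1}-a\beta^\top-\beta a^\top\}&\text{for PHD}_y,\\[2pt] \rho d\,\{aa^\top-\Sigma^{-1}-T(x)\}&\text{for PHD}_r.\end{cases}$$

*(ii) Suppose that $H$ has rank $K$, and let $\psi_k=\psi_k^\circ-(\gamma_k^\top a)Qb-d\,QT(\gamma_k)x$. Then $\mathrm{RIS}^2=\sum_{k\le K}\|\psi_k\|^2/\lambda_k^2$, and $\mathrm{RIS}_k=\|\psi_k\|/|\lambda_k|$ for each simple direction.*

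*(iii) For such a direction, (2) holds at every $(y_0,x_0)$ if and only if $Q\beta=0$ in the case of PHD$_y$, and if and only if $QT(\gamma_k)=0$ in the case of PHD$_r$.*

*Remark* 4.1. Both conditions in (iii) hold in the setting of [15], so their theorem is a special case. Ties are handled as in [14]. A deletion formula for the third-moment matrix of PHD$_y$ appears in [15, Section 5.1].

*Example* 4.1. Let $X\sim N_p(0,I)$, let $H$ have rank $K$, and take $x_0=\alpha v$ for a unit vector $v\perp\mathcal S$. For PHD$_r$, formula (2) gives zero influence for all $\alpha$ and $y_0$ [15, Example 4.1].

By (3), the eigenvalues of $(1-\epsilon)H(F_\epsilon)$ are $\lambda_k-\rho d$ on $\gamma_k$, $\epsilon d(\alpha^2-1)/(1+\epsilon\alpha^2)^3$ on $v$, and $-\rho d$ elsewhere. If $\alpha^2=1/(2\epsilon)$, the eigenvalue on $v$ tends to $4d/27$ as $\epsilon\downarrow 0$. Hence, when $|d|>27|\lambda_K|/4$, an arbitrarily small contamination of this type puts a direction orthogonal to $\mathcal S$ into the estimate.

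## 5. Sample based sensitivity in growing dimension

### *5.1. Conditions and sample measures*

Let $\Gamma$ be an orthonormal basis of $\mathcal S$ and put $U=\Gamma^\top(X-\mu)$. We observe independent copies $(y_j,x_j)$, $j=1,\dots,n$, of $(Y,X)$, and write $u_j$ and $d_j$ for the corresponding values of $U$ and $D$.

**Condition 5.1.** *As $n\to\infty$, $p\to\infty$ and $p/n\to0$. Furthermore:*

*(a) $K$ and the law of $(Y,U)$ are fixed, $E\|U\|^8+E\{Y^2(1+\|U\|^4)\}<\infty$, and $E(DUU^\top)$ is nonsingular.*

*(b) $X-\mu=BU+AZ$ with $\Gamma^\top B=I$ and $\Gamma^\top A=0$. The vector $Z\in\mathbb R^{p-K}$ is independent of $(Y,U)$, and its coordinates are independent with mean zero, unit variance and uniformly bounded sub-Gaussian norms.*

*(c) The eigenvalues of $\Sigma$ are bounded away from zero and infinity.*

Part (b) holds under (1) for every normal predictor. In that case the moment requirement is met if $E|Y|^\nu<\infty$ for some $\nu>2$. Under Condition 5.1, $H$ has range $\mathcal S$, and $\lambda_1,\dots,\lambda_K$ do not depend on $n$ (Appendix A.2).

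Let $G_n$ be the empirical distribution and $G_{n,(j)}$ the same without observation $j$. Hats denote quantities computed at $G_n$, and the subscript $(j)$ those computed at $G_{n,(j)}$. Thus $\hat d_j$ is the centred response for PHD$_y$ and the least squares residual for PHD$_r$. Define
$$\tau=\mathrm{tr}(\Sigma^{-1}),\qquad t_j=\frac{\tau\hat d_j}{n},\qquad \kappa_n=\frac{\max_j|t_j|}{|\lambda_K|}.$$

We compare four measures of the influence of observation $j$ on direction $k$:

- $\mathrm{SRIS}_{kj}=(n-1)\|\hat Q\gamma_{k,(j)}\|$ is the actual effect of deletion.
- $\mathrm{RIS}_{kj}$ is the right side of (2) evaluated at $(y_j,x_j)$.
- $\mathrm{ERIS}_{kj}$ is the same expression with all parameters estimated at $G_n$.
- The corrected measure is
$$\mathrm{CRIS}_{kj}=\frac{\mathrm{RIS}_{kj}}{|1-t_j/\lambda_k|}.\tag{4}$$

The first three come from [15]. Dropping the index $k$ denotes the root sum of squares over $k\le K$. For example, $\mathrm{SRIS}_j=(n-1)\|\hat QP_{(j)}\|_F$.

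The natural scale of the influence of observation $j$ is
$$e_j=(1+\|u_j\|+|y_j-\mu_y|)\,(1+\|u_j\|)\,(1+\|u_j\|+\sqrt p\,).$$
Finally, let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(y_j,u_j)$.

### *5.2. A sharp threshold*

Our main result is proved in Appendices A.2–A.5.

**Theorem 5.1.** *Assume Condition 5.1, fix $\delta\in(0,1)$, and consider either version of PHD. There are random variables $\eta_n\to0$ in probability, and $\zeta_1,\dots,\zeta_n$ with $E(\zeta_j^\nu\mid\mathcal F)\le C_\nu$ for every $\nu\ge1$, such that (i) and (ii) hold outside an event whose probability tends to zero.*

*(i) If $\kappa_n\le1-\delta$, then $\|\hat P-P\|\le\eta_n$ and, simultaneously for all $j$,*
$$|\mathrm{SRIS}_j-\mathrm{CRIS}_j|+|\mathrm{SRIS}_j-\mathrm{ERIS}_j|\le\eta_n e_j\zeta_j.\tag{5}$$
*The same bound holds for each simple direction separately. Moreover,*
$$\sum_{j=1}^n(\mathrm{SRIS}_j-\mathrm{RIS}_j)^2\le\eta_n\,np.\tag{6}$$

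*(ii) If $\kappa_n\ge1+\delta$, then $\|\hat P-P\|\ge1-\eta_n$ and*
$$\sum_{j=1}^n\mathrm{SRIS}_j^2\ge(1-\eta_n)\,n^2.\tag{7}$$
*If also $|\hat d_j|\ge(1+\delta)\max_{i\ne j}|\hat d_i|$ for some $j$, then $\|\hat P-P_{(j)}\|\ge1-\eta_n$.*

*(iii) Whatever the value of $\kappa_n$, we have $\max_j\mathrm{RIS}_j=o_P(n)$ and $\sum_j\mathrm{RIS}_j^2=O_P(np)$. For normal predictors the order $np$ is exact. The statistic*
$$\hat\kappa_n=\frac{\mathrm{tr}(\hat\Sigma^{-1})\max_j|\hat d_j|}{n|\hat\lambda_K|}$$
*satisfies $\min(\hat\kappa_n,1)-\min(\kappa_n,1)\to0$ in probability.*

*Remark* 5.1. For normal predictors, the relative error $\sum_j(\mathrm{SRIS}_j-\mathrm{RIS}_j)^2/\sum_j\mathrm{RIS}_j^2$ therefore tends to zero below the threshold and is of order at least $n/p$ above it. If $D$ is unbounded, then $\max_j|\hat d_j|\to\infty$ in probability, so the transition takes place within the range $p=o(n)$.

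*Remark* 5.2. The bound (5) is additive. It becomes a relative bound for any $\mathcal F$-measurable index $j$ at which $\mathrm{RIS}_j$ is of order $e_j$. The plug-in measure needs no correction, because observation $j$ pulls $\hat\gamma_k$ towards itself by just the amount that produces the factor in (4).

### *5.3. Examples*

Supporting calculations are in Appendix A.6.

*Example* 5.1. Following [15, Example 4.2], let $X\sim N_p(0,I)$ and $Y=\cos(2U-\pi/4)+\sigma\varepsilon$, with $\varepsilon\sim N(0,1)$. Here $\lambda_1=-2\sqrt2e^{-2}$. The critical dimensions for the two versions are asymptotically
$$p_y=\frac{2n}{\sqrt{e^4\sigma^2\log n}},\qquad p_r=\frac{2n}{\sqrt{(e^4\sigma^2+2)\log n}} .$$
The noise level does not appear in (2), but it determines when (2) can be used. If $\sigma=0$, the formula is accurate for PHD$_y$ whenever $p=o(n)$, whereas it fails for PHD$_r$ beyond $p=n\sqrt{2/\log n}$.

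The ordering can be reversed. For $Y=\cos(2U)+U$, the threshold of PHD$_y$ is of order $n/\sqrt{\log n}$, and at dimensions of that order $\kappa_n\to0$ for PHD$_r$.

*Example* 5.2. In the first model above, take $\sigma=1$ and a symmetric error with $\Pr(|\varepsilon|>t)\sim t^{-\nu}$, where $\nu>2$. Let $p\sim\theta n^{1-1/\nu}$. For both versions,
$$\Pr(\kappa_n<1)\to\exp\{-(\theta/|\lambda_1|)^\nu\}.$$
Let $j$ index the largest absolute error. On the event $\kappa_n<1$,
$$\frac{\mathrm{SRIS}_j}{\mathrm{RIS}_j}=\frac1{1\mp\kappa_n}+o_P(1),$$
where the minus sign applies when $d_j$ has the sign of $\lambda_1$. Thus (2) can be wrong by an arbitrarily large factor for this observation, although PHD is still consistent. On the event $\kappa_n>1$, deleting this one observation turns the estimate through an angle tending to $\pi/2$.

## 6. Conclusion

The influence formula of [15] is the first-order term of an exact identity that needs no distributional model. In growing dimension, its accuracy is decided by $\kappa_n$, and the correction (4) accounts for the most extreme observations up to the threshold. A value of $\hat\kappa_n$ clearly below one indicates asymptotically that the ERIS can replace the $n$ refits needed for the SRIS. Neither version of PHD has the larger threshold in all models.

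Theorem 5.1 does not cover the critical case $\kappa_n\to1$, or dimensions proportional to $n$.

## Appendix A: Technical details

### *A.1. Proof of Theorem 4.1*

Let $W_1,W_2,W_3$ have mean zero under $F$ and take the values $\alpha_1,\alpha_2,\alpha_3$ at the contaminant. Their means under $F_\epsilon$ are $\epsilon\alpha_i$. Direct expansion shows that, under $F_\epsilon$, the covariance of $W_1$ and $W_2$ is $(1-\epsilon)\{E(W_1W_2)+\epsilon\alpha_1\alpha_2\}$. The mixed third central moment is $1-\epsilon$ times
$$E(W_1W_2W_3)-\epsilon\{\alpha_1E(W_2W_3)+\alpha_2E(W_1W_3)+\alpha_3E(W_1W_2)\}+\epsilon(1-2\epsilon)\alpha_1\alpha_2\alpha_3.\tag{8}$$
Hence $\Sigma(F_\epsilon)=(1-\epsilon)(\Sigma+\epsilon xx^\top)$. By the Sherman–Morrison formula, its inverse is $(1-\epsilon)^{-1}L\Sigma^{-1}$. Applying (8) to $Y-\mu_y$ and two coordinates of $X-\mu$ gives (3) for PHD$_y$.

For PHD$_r$ we have $\mathrm{cov}_F(X,D)=0$, so $\beta(F_\epsilon)-\beta=\rho d\,a$. The new residual is therefore $D-\rho d\,a^\top(X-\mu)$, centred under $F_\epsilon$. By (8), its third-moment matrix with $X$ is $1-\epsilon$ times
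$$\Sigma H\Sigma-\epsilon d\Sigma+\epsilon(1-2\epsilon)d\,xx^\top-\rho d\,\{\Sigma T(x)\Sigma-\epsilon h\Sigma-2\epsilon xx^\top+\epsilon(1-2\epsilon)h\,xx^\top\}.$$
Since $\epsilon(1-\rho h)=\rho$, this equals $\Sigma H\Sigma+\rho d\{xx^\top-\Sigma-\Sigma T(x)\Sigma\}$. This proves (i).

By (i), $H':=(1-\epsilon)H(F_\epsilon)=H+\epsilon\Psi+O(\epsilon^2)$, where
$$\Psi=d\{aa^\top-\Sigma^{-1}-T(x)\}-a(Hx+b)^\top-(Hx+b)a^\top .$$
Since $QH=0$, we have $Q\Psi\gamma_k=\psi_k$. Writing $+$ for the Moore–Penrose inverse,
$$QP_\epsilon=Q(H'-H)P_\epsilon(H'P_\epsilon)^+ .$$
For small $\epsilon$ the matrix $H'P_\epsilon$ has rank $K$, and it tends to $H$. Thus $\epsilon^{-1}QP_\epsilon\to Q\Psi H^+$. For a simple direction, $\gamma_k(F_\epsilon)\to\gamma_k$ up to sign, and (ii) follows.

Sufficiency in (iii) is immediate. For necessity with PHD$_y$, take $d=0$ and $x=\Sigma\gamma_k$. Then $\psi_k^\circ=0$ and $\psi_k=-Q\beta$.

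For PHD$_r$, divide (2) by $d$ and let $d\to\infty$ with $x$ fixed. This gives $\|\phi(x)-QT(\gamma_k)x\|=\|\phi(x)\|$, where $\phi(x)=(\gamma_k^\top a)Qa-Q\Sigma^{-1}\gamma_k$ is even in $x$. Adding the squared identities at $x$ and $-x$ yields $QT(\gamma_k)x=0$. ∎

### *A.2. Preliminaries for Theorem 5.1*

Take $\mu=0$ and $\mu_y=0$, and let $V=\mathrm{cov}(U)$. Condition 5.1 gives $\Sigma\Gamma=BV$, so $\|A\|$ and $\|B\|$ are bounded and
$$\xi=\Gamma V^{-1}U+\Sigma^{-1}AZ,\qquad\beta=\Gamma V^{-1}E(UY),\qquad H=\Gamma V^{-1}E(DUU^\top)V^{-1}\Gamma^\top .$$
In particular, $D$ is a fixed function of $(Y,U)$. The vectors $w_j=Q\xi_j=Q\Sigma^{-1}Az_j$ are independent of $\mathcal F$, and $E\|w_j\|^2=\tau+O(1)$, where $\tau$ is of order $p$.

*Standard inequalities.* We use two results for vectors and matrices with independent, standardized, uniformly sub-Gaussian entries [18, Theorems 4.4.5 and 6.2.1].

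- An $l\times p$ matrix has squared norm at most $C(l+p+t)$ with probability at least $1-2e^{-t}$.
- (Hanson–Wright.) For a vector $z$ and a fixed matrix $R$,
$$\Pr(|z^\top Rz-\mathrm{tr}R|>t)\le2\exp\{-C^{-1}\min(t^2/\|R\|_F^2,\ t/\|R\|)\}.$$

For $v\in\mathbb R^n$, write $\|v\|_n^2=n^{-1}\sum_i v_i^2$. Apply the second inequality to $\sum_i v_i(\theta^\top z_i)^2$, with $\theta$ ranging over a $1/4$-net of the unit sphere. For fixed $v$ this gives, with probability at least $1-2e^{-p}$,
$$\Big\|n^{-1}\sum_iv_i(z_iz_i^\top-I)\Big\|\le C\big\{\sqrt{p/n}\,\|v\|_n+(p/n)\|v\|_\infty\big\}.\tag{9}$$
We also use Weyl's inequality and the Davis–Kahan theorem [6]. The latter says that a spectral projection separated by a gap $g$ changes by $O(\|R\|/g)$ under a small symmetric perturbation $R$.

*Conventions.* The letter $\eta$ denotes a variable that tends to zero in probability and does not depend on $j$. The letter $\zeta_j$ denotes a variable, at least one, all of whose conditional moments given $\mathcal F$ are bounded by constants. Both may change from line to line, and finite sums and products of the $\zeta_j$ are again of this type. All bounds hold simultaneously in $j$, with probability tending to one. For vectors and matrices, $O(\cdot)$ refers to the norm $\|\cdot\|$.

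Put
$$\ell_j=1+\|u_j\|,\qquad q_j=\ell_j+|y_j|,\qquad s_j=\ell_j+\sqrt p,$$
so that $e_j=q_j\ell_js_j$.

If a matrix $R_j$ depends only on the observations other than $j$, then conditioning on these and on $\mathcal F$ and applying the Hanson–Wright inequality gives
$$\|R_jx_j\|\le\|R_j\|_F\,\ell_j\zeta_j,\qquad\|R_jw_j\|\le\|R_j\|_F\,\zeta_j.\tag{10}$$
Similarly, $\|x_j\|\le s_j\zeta_j$, $\|w_j\|\le\sqrt p\,\zeta_j$ and $|\|w_j\|^2-\tau|\le\sqrt p\,\zeta_j$.

The variables $q_j^2\ell_j^4\zeta_j^2$ are uniformly integrable, and $e_j\le2\sqrt p\,q_j\ell_j^2$. Therefore
$$q_j\ell_j^2\zeta_j\le\eta\sqrt n,\qquad e_j\zeta_j\le\eta n,\qquad\sum_je_j^2\zeta_j^2=O_P(np).\tag{11}$$
The last sum is $o_P(np)$ when restricted to any, possibly random, set of $o(n)$ indices. A union bound gives
$$\|w_j\|^2\le C(p+\log n),\qquad \|x_j\|^2\le C(\ell_j^2+p+\log n)\le\eta n.\tag{12}$$

*Means, covariances and residuals.* We have $\|\hat\Sigma-\Sigma\|\le\eta$. For the $Z$ block this follows from (9), and for the $U$ block from the law of large numbers. The cross block, the sample means and $n^{-1}\sum y_ix_i$ all have mean squared error $O(p/n)$. Deleting observation $j$ changes these quantities by $O\{(1+y_j^2+\|x_j\|^2)/n\}=O(\eta)$. Hence, both for the full sample and after any deletion,
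$$\|\mu_{(j)}\|+|\mu_{y,(j)}|+\|\Sigma_{(j)}-\Sigma\|+\|\beta_{(j)}-\beta\|\le\eta.\tag{13}$$

Let $\tilde x_j,\tilde a_j,\tilde d_j,h_j$ be the quantities $x,a,d,h$ of Section 4 for $F=G_{n,(j)}$ and contaminant $(y_j,x_j)$. With $\epsilon=1/n$ we have $F_\epsilon=G_n$, and $\epsilon h_j\le\eta$ by (12). By Appendix A.1, $\hat d_j$ equals $(1-\epsilon)\tilde d_j$ for PHD$_y$ and $(1-\epsilon)\tilde d_j/(1+\epsilon h_j)$ for PHD$_r$. Combining this with (10) and (13),
$$\begin{gathered}\|\tilde x_j-x_j\|\le\eta,\qquad\|\tilde a_j-\xi_j\|\le\eta(1+\|x_j\|),\qquad|\tilde d_j-d_j|\le\eta\ell_j\zeta_j,\\ \hat d_j=\{1+O(\eta)\}\tilde d_j,\qquad|\hat d_j-d_j|\le\eta q_j\zeta_j .\end{gathered}\tag{14}$$
In particular, the vectors $\hat d=(\hat d_j)$ and $d=(d_j)$ satisfy $\|\hat d-d\|_n\le\eta$.

### *A.3. The structure of the estimated matrix*

Let $m=p(p/n)^{1/3}$, so that $m\log(en/m)=o(p)$. The first lemma is uniform over weights and index sets, which allows us to apply it to residuals that depend on the whole sample. Part (b) is the restricted isometry argument of [1].

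**Lemma A.1.** *With probability tending to one:*

*(a) $\|n^{-1}\sum_iv_iw_iw_i^\top\|\le C\{\|v\|_n+(p/n)\|v\|_\infty\}$ for all $v\in\mathbb R^n$;*

*(b) $\|(w_i^\top w_l)_{i,l\in J}-\tau I\|\le\eta p$ for all $J$ with $|J|\le m$;*

*(c) $\sum_{j\in J}\|P_{(j)}w_j\|^2\le\eta p$ for all $J$ with $|J|\le m$;*

*(d) $\|T_{(j)}(v)\|_F\le\eta\sqrt p\,\|v\|$ for all $j$ and all $v\in\mathbb R^p$.*

*Proof.* (a) Use the matrix norm bound with $t=2|J|\log(en/|J|)$ and take a union bound over nonempty $J$. The failure probability is at most $2\sum_{l\le n}(en/l)^{-l}\to0$. Thus, for all $J$,
$$n^{-1}\Big\|\sum_{i\in J}w_iw_i^\top\Big\|\le C\{p/n+\varphi(|J|/n)\},\qquad\varphi(z)=z\log(e/z).$$
The norm in (a) is at most that of $n^{-1}\sum|v_i|w_iw_i^\top$. Integrate the last display over the sets $J_t=\{i:|v_i|>t\}$, for $0<t<\|v\|_\infty$. We have $|J_t|/n\le\min(1,\|v\|_n^2/t^2)$, the function $\varphi$ increases on $[0,1]$, and
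$$\int_0^\infty\varphi\{\min(1,\|v\|_n^2/t^2)\}\,dt=4\|v\|_n .$$
This proves (a).

(b) For a fixed unit vector $v$ and fixed $\alpha\in(0,1)$, the Hanson–Wright inequality gives $|\|\sum v_iw_i\|^2-\tau|\le\alpha p$, except with probability at most $2e^{-\alpha^2p/C}$. The $1/4$-nets for all supports of size $\lfloor m\rfloor$ contain $e^{o(p)}$ points in total. A union bound finishes the argument.

(c) The projection $P_{(j)}$ has rank $K$ and is independent of $w_j$. So $\chi_j=\|P_{(j)}w_j\|^2$ satisfies $\Pr(\chi_j>t)\le Ce^{-t/C}$. Every sum in (c) is at most $mt+\sum_{j\le n}(\chi_j-t)_+$. For $t=C\log(n/m)$, this bound has expectation $O\{m\log(en/m)\}=o(p)$.

(d) Only PHD$_r$ needs proof. Let $\Phi_i=x_ix_i^\top-\Sigma$, and let $\mathcal G$ be the $n\times n$ Gram matrix with entries $\mathrm{tr}(\Phi_i\Phi_l)$.

By Condition 5.1, $\mathrm{var}(X^\top RX)\le C\|R\|_F^2$ for symmetric $R$. The covariance operator $\mathcal C$ of $\Phi_1$ therefore has bounded norm, and $\mathrm{tr}\,\mathcal C^4\le Cp^2$. Also,
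$$\mathcal G_{12}=(x_1^\top x_2)^2-x_1^\top\Sigma x_1-x_2^\top\Sigma x_2+\mathrm{tr}\,\Sigma^2,$$
so $E\mathcal G_{12}^4\le Cp^4$.

Let $\mathcal G_0$ be the off-diagonal part of $\mathcal G$. In $E\,\mathrm{tr}\,\mathcal G_0^4$, each term with four distinct indices equals $\mathrm{tr}\,\mathcal C^4$. Each of the remaining $O(n^3)$ terms is at most $Cp^4$, by Hölder's inequality. Hence $\|\mathcal G_0\|=O_P(n\sqrt p+n^{3/4}p)$. The diagonal entries are at most $C(\max_i\|x_i\|^4+p)=O_P(\sqrt n+p^2)$. Since $p\to\infty$ and $p/n\to0$, we obtain $\|\mathcal G\|\le\eta np$.

For a unit vector $v$, put $\sigma_i=v^\top(x_i-\mu_{(j)})$. These numbers sum to zero over $i\ne j$, so
$$\Sigma_{(j)}T_{(j)}(\Sigma_{(j)}v)\Sigma_{(j)}=\frac1{n-1}\sum_{i\ne j}\sigma_i\Phi_i-\mu_{(j)}v^\top\Sigma_{(j)}-\Sigma_{(j)}v\mu_{(j)}^\top .$$
By (13), $\sum_{i\neq j}\sigma_i^2\le Cn$. The Frobenius norm of the right side is thus at most $C(\|\mathcal G\|/n)^{1/2}+\eta\le\eta\sqrt p$, and (d) follows from (13). ∎

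Now set
$$\omega=(n/p)^{3/4},\qquad\mathcal I=\{i:|\hat d_i|>\omega\},\qquad N=n^{-1}\sum_{i\in\mathcal I}\hat d_iw_iw_i^\top .$$
Since $|\mathcal I|\le n\|\hat d\|_n^2/\omega^2=O_P\{p(p/n)^{1/2}\}$, we may assume that $|\mathcal I|\le m$. Outside $\mathcal I$ we have $|t_i|\le C(p/n)^{1/4}$.

Apply Lemma A.1(b) and the polar decomposition to the matrix with columns $w_i/\sqrt\tau$, $i\in\mathcal I$. This gives orthonormal vectors $o_i\in\mathcal S^\perp$ with the same span, such that the matrix with columns $o_i$ is within $\eta$ of it. Consequently,
$$N=\sum_{i\in\mathcal I}t_io_io_i^\top+O(\eta\kappa_n).\tag{15}$$

**Lemma A.2.** $\|\hat H-H-N\|\le\eta(1+\kappa_n)$.

*Proof.* Write $\mathcal H(v)=n^{-1}\sum_i v_i\xi_i\xi_i^\top$. Since $\sum_i\hat d_i=0$, we have
$$\hat\Sigma\hat H\hat\Sigma=\Sigma\mathcal H(\hat d)\Sigma-\hat\mu\hat b^\top\hat\Sigma-\hat\Sigma\hat b\hat\mu^\top .$$
By (13) and (15), it suffices to prove that $\|\mathcal H(\hat d)-H-N\|\le\eta$.

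First, $E\|\mathcal H(d)P-H\|_F^2\le n^{-1}E(D^2\|\xi\|^2\|P\xi\|^2)=O(p/n)$. By the Cauchy–Schwarz inequality, (10) and (14),
$$\|\{\mathcal H(\hat d)-\mathcal H(d)\}P\|^2\le\Big\|n^{-1}\sum_i\xi_i\xi_i^\top\Big\|\cdot n^{-1}\sum_i(\hat d_i-d_i)^2\|P\xi_i\|^2\le\eta .$$
Thus $\mathcal H(\hat d)P=H+O(\eta)$, and by symmetry only the block $Q\mathcal H(\hat d)Q$ remains.

We have $Q\mathcal H(\hat d)Q-N=n^{-1}\sum v_iw_iw_i^\top$, where $v_i=\hat d_i1\{|\hat d_i|\le\omega\}$. Put $v_i'=d_i1\{|d_i|\le\omega\}$. Since $ED^2<\infty$ and $\omega\to\infty$, we have $\|d-v'\|_n\le\eta$. Also,
$$|\hat d_i-v_i|\le2|d_i|1\{|d_i|>\omega/2\}+2|\hat d_i-d_i|.$$
Hence $\|v-v'\|_n\le\eta$, while $(p/n)\|v-v'\|_\infty\le2(p/n)^{1/4}$. By Lemma A.1(a), we may replace $v$ by $v'$.

The vector $v'$ is $\mathcal F$-measurable and $n^{-1}\sum v_i'\to ED=0$ in probability. Applying (9) conditionally on $\mathcal F$ gives $\|n^{-1}\sum v_i'w_iw_i^\top\|\le\eta$. ∎

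### *A.4. Proof of Theorem 5.1(i)*

We work on the event $\kappa_n\le1-\delta$ and allow constants to depend on $\delta$. The index $j$ is suppressed except in the subscript $(j)$. With $\epsilon=1/n$, Theorem 4.1 gives
$$H':=(1-\epsilon)\hat H=L(H_{(j)}+M)L^\top,\qquad L=I-\rho\,\tilde a\tilde x^\top .$$

*Step 1: the spectrum after deletion.* By (11), (12), (14) and $\kappa_n\le1$,
$$\|L-I\|\le\eta,\qquad n\rho=1+O(\eta),\qquad\epsilon|\tilde d|(p+\|x\|^2)\le C.\tag{16}$$
Insert these bounds, (14) and Lemma A.1(d) into the formula for $M$. The result is $\|M\|\le\eta q\zeta$ and $M=\epsilon\hat d\,\xi\xi^\top+O(\eta)$. Since $\epsilon|\hat d|\,\|P\xi\|\,\|\xi\|\le e\zeta/n\le\eta$, we may replace $\xi$ by $w$ here. As $\|H'\|\le C$ by Lemma A.2,
$$H'=H_{(j)}+\epsilon\hat d\,ww^\top+O(\eta).\tag{17}$$

If $j\notin\mathcal I$, the middle term is $O\{\omega(p+\log n)/n\}=o(1)$. In every case, therefore, $H_{(j)}=H+N_j+O(\eta)$, where $N_j$ is the sum defining $N$ with index $j$ omitted.

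The matrices $N$ and $N_j$ vanish on $\mathcal S$ and have rank at most $m=o(p)$. By Lemma A.1(b), their norms are at most $(1-\delta)|\lambda_K|+\eta$. The Weyl and Davis–Kahan inequalities now give
$$\begin{gathered}\|\hat P-P\|+\|P_{(j)}-P\|+\|\hat H\hat P-H\|+\|H_{(j)}P_{(j)}-H\|\le\eta,\\ \|H'\hat Q\|\le(1-\delta/2)|\lambda_K|,\qquad\|H_{(j)}\|_F\le\eta\sqrt p .\end{gathered}\tag{18}$$

*Step 2: the perturbation of the leading eigenvectors.* For $\Lambda=H'-H_{(j)}$ we have exactly
$$\Lambda P_{(j)}=LMP_{(j)}-\rho\,\tilde a\tilde x^\top H_{(j)}P_{(j)}-\rho L(H_{(j)}+M)\tilde x\,\tilde a^\top P_{(j)}.\tag{19}$$
The matrices $P_{(j)}\Sigma_{(j)}^{-1}-P\Sigma^{-1}$ and $P_{(j)}H_{(j)}-H$ have rank at most $2K$ and norm at most $\eta$. By (10), (13) and (18),
$$\|P_{(j)}\tilde a-P\xi\|+\|P_{(j)}H_{(j)}\tilde x-Hx\|\le\eta\ell\zeta,\qquad\|H_{(j)}\tilde x\|\le\eta\sqrt p\,\ell\zeta.\tag{20}$$
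Next apply (10) and Lemma A.1(d) to $T_{(j)}(\tilde x)\gamma_{k,(j)}=T_{(j)}(\gamma_{k,(j)})\tilde x$, for $k\le K$. This gives $\|T_{(j)}(\tilde x)P_{(j)}\|\le\eta\sqrt p\,\ell\zeta$.

Now multiply (19) by $n$. The last term is at most $C(\eta\sqrt p\,\ell\zeta+\eta qs\zeta)\ell\zeta\le\eta e\zeta$. In $nMP_{(j)}$, the term involving $T_{(j)}$ is $O(\eta e\zeta)$. The terms $\tilde d\,\Sigma_{(j)}^{-1}P_{(j)}$ and $b_{(j)}\tilde a^\top P_{(j)}$ are $O(q\ell\zeta)$, which is $O(\eta e\zeta)$ because $p\to\infty$. Using (14) and (20) in the remaining terms,
$$n\Lambda P_{(j)}=\xi c^\top+O(\eta e\zeta),\qquad c=P(d\xi-Hx-b)=\sum_{k\le K}c_k\gamma_k .$$
Here $\|c\|\le q\ell\zeta$. Consequently,
$$n\|\Lambda P_{(j)}\|\le e\zeta,\qquad n\hat Q\Lambda P_{(j)}=wc^\top+O(\eta e\zeta).\tag{21}$$

*Step 3: the correction factor.* The matrix $\Theta=\hat QP_{(j)}$ satisfies
$$\Theta\,H_{(j)}P_{(j)}-H'\hat Q\,\Theta=-\hat Q\Lambda P_{(j)} .$$
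Apply this identity first to the $K$ leading eigenvectors of $H_{(j)}$. The gap in (18) and the first bound in (21) give $n\|\Theta\|\le e\zeta$. Then apply it to $\gamma_k$, using (18) and (21), to get
$$(\lambda_kI-H'\hat Q)\,n\Theta\gamma_k=-c_kw+O(\eta e\zeta).\tag{22}$$

We claim that $w$ is an approximate eigenvector of $H'\hat Q$. By (10) and (18), $\|H_{(j)}w\|+\|\hat Pw\|\le\eta\sqrt p\,\zeta$. By (11), $|\epsilon\hat d\|w\|^2-t|\le q\sqrt p\,\zeta/n\le\eta$. Hence (17) gives
$$H'\hat Qw=tw+O(\eta\sqrt p\,\zeta).$$

Both $|\lambda_k-t|^{-1}$ and $\|(\lambda_kI-H'\hat Q)^{-1}\|$ are bounded. It follows from (22) that $n\Theta\gamma_k=-c_kw/(\lambda_k-t)+O(\eta e\zeta)$. Since $\Theta=\Theta P+O(\eta\|\Theta\|)$,
$$n\Theta=-wg^\top+O(\eta e\zeta),\qquad g=\sum_{k\le K}\frac{c_k\gamma_k}{\lambda_k-t}.\tag{23}$$

The matrix $\Theta$ has rank at most $K$, so $\mathrm{SRIS}_j=\|w\|\,\|g\|+O(\eta e\zeta)$. By (2), $\mathrm{RIS}_{kj}=\|w\|\,|c_k|/|\lambda_k|+O(q)$, and $q\le\eta e$. This proves the bound for the CRIS in (5). For a simple direction, $\gamma_{k,(j)}=\pm\gamma_k+O(\eta)$, and (23) gives the bound for that direction.

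Finally, $|\mathrm{CRIS}_j-\mathrm{RIS}_j|\le|t_j|e_j\zeta_j$. We have $|t_j|\le C(p/n)^{1/4}$ outside $\mathcal I$ and $|t_j|\le C$ on $\mathcal I$, where $|\mathcal I|=o(n)$. So (6) follows from (11) and the sentence after it.

*Step 4: the plug-in measure.* At $G_n$, the quantities $x$ and $a$ for observation $j$ are $\hat x=(1-\epsilon)\tilde x$ and $\hat a=\tilde a/(1+\epsilon h)$. Put $\hat c=\hat P(\hat d\hat a-\hat H\hat x-\hat b)$. Then
$$\mathrm{ERIS}_{kj}=\|\hat Q\hat a\|\,|\hat\gamma_k^\top\hat c|/|\hat\lambda_k|+O(q\zeta),\qquad\hat Q\hat a=w+O\{\eta(1+\|x\|)\}.\tag{24}$$
Write $v\approx v'$ when $(1+\|x\|)\|v-v'\|\le\eta e\zeta$.

Projections of equal rank satisfy $\|\hat P-P_{(j)}\|=\|\Theta\|$. Also, $H'\hat P-H_{(j)}P_{(j)}=H'(\hat P-P_{(j)})+\Lambda P_{(j)}$. Hence $\|\hat H\hat P-H_{(j)}P_{(j)}\|\le e\zeta/n$. By (12), (14) and (20), it follows that
$$\hat P\hat H\hat x\approx Hx,\qquad\hat P\hat b\approx b,\qquad\hat dP_{(j)}\hat a\approx dP\xi .$$

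The identity $\hat P-P_{(j)}=-\Theta-\Theta^\top+(\hat P-P_{(j)})^2$, together with (16) and (23), gives
$$\hat d(\hat P-P_{(j)})\hat a\approx\epsilon\hat d\,(g^\top\hat a)\,w+\epsilon\hat d\,(w^\top\hat a)\,g .$$
The first term is $\approx0$, because $|g^\top\hat a|\le\|g\|\ell\zeta$ by (10), $\|w\|\,\|g\|\le e\zeta$, and $\epsilon|\hat d|\ell\zeta(1+\|x\|)\le e\zeta/n\le\eta$. In the second term, $\epsilon\hat d\,w^\top\hat a=t+O(\eta)$ by (14) and (16). Therefore
$$\hat c\approx c+tg=Hg .$$
By (18), $(\hat H\hat P)^+=H^++O(\eta)$. So (24) gives $\mathrm{ERIS}_j=\|w\|\,\|g\|+O(\eta e\zeta)$. For a simple direction it gives $\mathrm{ERIS}_{kj}=\|w\|\,|\gamma_k^\top g|+O(\eta e\zeta)$. This completes the proof of (i). ∎

### *A.5. Proof of Theorem 5.1(ii) and (iii)*

Let $H^*=H+\sum_{i\in\mathcal I}t_io_io_i^\top$ and $t^*=\kappa_n|\lambda_K|$. The nonzero eigenvalues of $H^*$ are the $\lambda_k$, $k\le K$, and the $t_i$, $i\in\mathcal I$. By (15) and Lemma A.2,
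$$\|\hat H-H^*\|\le\eta(1+\kappa_n).\tag{25}$$

Suppose that $\kappa_n\ge1+\delta$. Then $t^*=|t_i|$ for some $i\in\mathcal I$. Set $k_0=0$ if $t^*\ge2|\lambda_1|$. Otherwise, let $k_0$ be the number of $k$ with $|\lambda_k|>|\lambda_K|$. In both cases $k_0+1\le K$, and $H^*$ has $k_0+1$ eigenvalues of modulus at least $|\lambda_{k_0+1}|+(1+\kappa_n)/C$.

Let $R$ project onto the orthogonal complement of $\gamma_1,\dots,\gamma_{k_0}$ and all the $o_i$. Then $R$ commutes with $H^*$, and $\|H^*R\|=|\lambda_{k_0+1}|$. For $k\le k_0+1$, we have
$$(\hat\lambda_kI-H^*R)R\hat\gamma_k=R(\hat H-H^*)\hat\gamma_k .$$
By Weyl's inequality and (25), this implies $\|R\hat\gamma_k\|\le\eta$.

The span of these $k_0+1$ eigenvectors contains a unit vector $v$ orthogonal to $\gamma_1,\dots,\gamma_{k_0}$. This vector lies in the range of $\hat P$ and is within $\eta$ of the span of the $o_i$. Hence $\|\hat P-P\|\ge1-\eta$. By Lemma A.1(b),
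$$\sum_{j\in\mathcal I}\|\hat Pw_j\|^2\ge\sum_{j\in\mathcal I}(v^\top w_j)^2\ge(1-\eta)\tau .$$
Lemma A.1(c) and the triangle inequality then give
$$\sum_{j\in\mathcal I}\|(\hat P-P_{(j)})w_j\|^2\ge(1-\eta)\tau .$$
On $\mathcal I$ we have $\|w_j\|^2\le(1+\eta)\tau$, and always $\mathrm{SRIS}_j\ge(n-1)\|\hat P-P_{(j)}\|$. This proves (7).

Suppose in addition that $|\hat d_j|\ge(1+\delta)\max_{i\ne j}|\hat d_i|$. At most $K$ eigenvalues of $H^*$ then exceed $t^*/(1+\delta)$ in modulus. By (25),
$$\|\hat H\hat Q\|\le t^*/(1+\delta)+\eta(1+\kappa_n),\qquad\|(\hat H-t_jI)o_j\|\le\eta(1+\kappa_n).$$
Since $|t_j|=t^*$, we get $\|\hat Qo_j\|\le\eta$. Lemma A.1(c) gives $\|P_{(j)}o_j\|\le\eta$. Thus $\|\hat P-P_{(j)}\|\ge1-\eta$, which completes (ii).

The upper bounds in (iii) follow from $\mathrm{RIS}_j\le e_j\zeta_j$ and (11).

For the lower bound, the variables $\mathrm{RIS}_j^2/p$ are independent, identically distributed and uniformly integrable, and $\|w_j\|^2/\tau\to1$ in probability. It therefore suffices that $E\|c\|^2$ be bounded away from zero, with $c$ as in Step 2. By Jensen's inequality, $E\|c\|^2$ is at least
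$$E\|DV^{-1}U-\Gamma^\top H\Gamma U-\Gamma^\top b\|^2,$$
which does not depend on $n$. If this were zero, $D$ would be an affine function of $U$ divided by a nonzero linear function of $U$. For normal $U$, such a ratio is integrable only if it is constant. A constant $D$ must vanish, which contradicts Condition 5.1(a).

Lastly, $\mathrm{tr}(\hat\Sigma^{-1})/\tau\to1$ by (13). By (25), $|\hat\lambda_K|$ lies within $\eta(1+\kappa_n)$ of the interval with endpoints $|\lambda_K|$ and $|\lambda_K|\max(1,\kappa_n)$. So $\hat\kappa_n=\kappa_n+O(\eta)$ when $\kappa_n\le1$, and $\hat\kappa_n\ge1-\eta$ otherwise. ∎

### *A.6. Calculations for Examples 5.1 and 5.2*

When $X\sim N_p(0,I)$, the product $(\beta_{(j)}-\beta)^\top x_j$ is conditionally normal with variance $\|\beta_{(j)}-\beta\|^2$. A union bound, with (13) and (14), gives
$$|\hat d_j-d_j|\le\eta\big(|d_j|+\sqrt{\log n}\big)\quad\text{for all }j.\tag{26}$$

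For $f(u)=\cos(2u-\pi/4)$, Stein's identity gives $\lambda_1=Ef''(U)=-2\sqrt2e^{-2}$ and $\|\beta\|=|Ef'(U)|=\sqrt2e^{-2}$. In Example 5.1, $D$ is a bounded variable plus a normal variable. The variance of the latter is $v^2=\sigma^2$ for PHD$_y$ and $v^2=\sigma^2+2e^{-4}$ for PHD$_r$. By (26),
$$\max_j|\hat d_j|=\{v+o_P(1)\}\sqrt{2\log n}.$$
Since $\tau=p$, solving $\kappa_n=1$ gives $p_y$ and $p_r$. If $\sigma=0$, then $\hat d_j$ is bounded for PHD$_y$, so $\kappa_n=O(p/n)$. For $Y=\cos(2U)+U$, the same argument applies with $v=1$ for PHD$_y$ and $v=0$ for PHD$_r$.

In Example 5.2, (26) shows that the two largest values of $n^{-1/\nu}|\hat d_j|$ have the same joint limit as those of $n^{-1/\nu}|\varepsilon_j|$. The largest has limiting distribution function $\exp(-t^{-\nu})$, and the two limits are almost surely distinct. This gives the stated probability and allows us to let $\delta\downarrow0$ in Theorem 5.1.

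The index $j$ of the largest absolute error is $\mathcal F$-measurable, and $u_j\sim N(0,1)$ because the errors are independent of the predictors. Thus $\zeta_j=O_P(1)$, $e_j=O_P(|d_j|\sqrt p)$ and
$$\mathrm{RIS}_j=\{1+o_P(1)\}\sqrt p\,|d_ju_j|/|\lambda_1| .$$
The remaining claims now follow from (5) and Theorem 5.1(ii).
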